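# Semialgebraic Control Barrier Functions of Plant-Independent Complexity for Linear Systems with Arbitrary Bounded Safe Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algebraic methods for synthesizing control barrier functions (CBFs) search over a template whose size is fixed in advance. This paper shows that, for linear systems, one size always suffices, even among obstacles. Consider any linear plant, any safe region in the unit ball, and a tolerance $\varepsilon>0$. We construct an exactly controlled invariant set that contains the viability kernel, lies within $\varepsilon$ of the safe region, and is described by at most $N$ polynomial inequalities of degree at most $N$. The number $N$ depends only on $\varepsilon$ and the dimensions. It is obtained by compactness and is not explicit. The same holds for bounded joint constraints on state and input, relaxed by $\varepsilon$. For stabilizable plants with unconstrained inputs we obtain a nonsmooth CBF and a safe switching feedback. For a given region and tolerance, both are given by one semialgebraic formula in the state and the plant matrices. Switching is necessary. We exhibit a region and a family of controllable plants for which every nonempty safe set that is invariant under Lipschitz feedback has complexity tending to infinity.

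## I. Introduction

A control system is safe if its state stays in a prescribed region forever. The states from which some input achieves this form the viability kernel [3]. A control barrier function (CBF) certifies a controlled invariant subset of the kernel [4], and one wants this subset to be as large as possible.

Clark [1] gave Positivstellensatz conditions for verifying polynomial CBFs and their intersections. For synthesis he proposed an alternating-descent heuristic, ellipsoids around equilibria for compact safe regions, and families of half-spaces for linear plants among convex obstacles. This leaves open how many polynomials, and of what degree, are needed to cover the kernel. Without such a bound, a failed search may only mean that the template was too small.

Even for linear plants, one might expect the required size to be unbounded. A lightly damped mode winds arbitrarily many times before it decays, and resonant modes have invariants of arbitrarily high degree. Among obstacles, a safe input may have to switch aperiodically between passages while its average steers a much slower mode.

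In this paper we prove that, once the constraints are relaxed by $\varepsilon$, none of these effects forces the size to grow. The dynamics are not relaxed, and invariance holds exactly and for all time. The contributions are as follows.

- For every linear plant and every set of state and input constraints in the unit ball, the kernel is contained in a semialgebraic set that is controlled invariant within the relaxed constraints. Its complexity is bounded, non-explicitly, in terms of $\varepsilon$ and the dimensions (Theorem 3).
- The same holds with unconstrained inputs. For stabilizable plants we then obtain a nonsmooth CBF and a sampled feedback of bounded complexity (Theorem 4).
- For a fixed region and tolerance, the objects in Theorem 4 can be chosen to depend semialgebraically on the plant matrices (Theorem 5).
- No such bound holds for sets that are invariant under locally Lipschitz state feedback. This includes the CBFs returned by the alternating-descent method of [1] (Theorem 6).

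Section II reviews related work and Section III collects background. Section IV states the problem and reduces the plant to a cascade. Section V gives the construction, Section VI gives the lower bound, and Section VII concludes.

## II. Related Work

The verification framework of [1] was extended to semialgebraic sets under a regularity condition in [2], and to unions of CBFs in [5]. Synthesis over a given template is studied in [6], [7], and nonsmooth barrier functions in [8]. The converse theorems of [9] establish the existence of CBFs without bounding their size. Topological obstructions to existence are derived in [10]. Theorem 6 is a quantitative obstruction of a different kind.

Kernels can be approximated on grids [11], by interval methods [12], or through symbolic models [13], and from outside by semidefinite programs [14]. In these methods the resolution or degree needed for a given accuracy depends on the plant. For linear plants there are convex templates [15] and explicit feasibility tests for affine and quadratic CBFs [16], but a convex set cannot cover a kernel that surrounds an obstacle. Semialgebraic and o-minimal invariants of a given linear system without inputs are studied in [17]. We know of no earlier bound for nonconvex safe regions that is uniform over plants.

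Several known ideas enter the proof. Lemma 1 adapts the comparison of peak and energy gains due to Boyd and Doyle [18]. Lemma 3 is the torus case of a standard factorization in equidistribution theory [19]. The counters of Section V-B are a finite version of the occupational measures used in singular perturbation theory [20]. The rearrangement of walks is the linear path scheme construction for counter systems [21]. The feedback in Theorem 4 is extremal aiming [22].

## III. Preliminaries and Background

We write $\mathbb B$ for the closed Euclidean unit ball and $B(x,r)$ for a closed ball. For a set $A$, we put $A^\varepsilon=\{x:\operatorname{dist}(x,A)\le\varepsilon\}$. Complex variables are treated as pairs of real ones.

A set has *complexity at most $N$* if it is a Boolean combination of at most $N$ polynomial inequalities of degree at most $N$. The coefficients are arbitrary real numbers. The complexity of a function is that of its graph.

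**Theorem 1** ([23], [24]).

1. A set defined by a fixed first-order formula from sets of bounded complexity has bounded complexity. This covers projections, closures, Minkowski sums, and unions of boundedly many sets.
2. A semialgebraic family of nonempty sets has a semialgebraic selection.
3. A Boolean combination of $s$ inequalities of degree at most $d$ in $\mathbb R^k$ has at most $c_k(sd)^k$ connected components, where $c_k$ depends only on $k$.

Let $T_S(x)=\{v:\liminf_{s\downarrow0}\operatorname{dist}(x+sv,S)/s=0\}$ be the tangent cone of $S$ at $x$.

**Theorem 2** (Viability theorem [3]). Let $S$ be compact and $R>0$. Every point of $S$ starts a solution of $\dot x=Fx+Gu$ that stays in $S$ with $|u|\le R$ if and only if
$$\forall x\in S\quad\exists u\in R\mathbb B:\quad Fx+Gu\in T_S(x). \tag{1}$$

We also use Kronecker's theorem. If the entries of $\alpha\in\mathbb R^k$ are rationally independent, then $\{\alpha t:t\ge0\}$ is dense in the torus $\mathbb T^k=(\mathbb R/2\pi\mathbb Z)^k$.

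## IV. Problem Formulation: Invariant Sets of Bounded Complexity

### A. Problem Statement

We consider plants
$$\dot x(t)=Fx(t)+Gu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m, \tag{2}$$
with locally integrable inputs. A trajectory *lies in* a set $\mathcal Z\subseteq\mathbb R^{n+m}$ if $(x(t),u(t))\in\mathcal Z$ for all $t\ge0$.

**Definition 1.** The *viability kernel* $\Omega(\mathcal Z)$ is the set of initial states of trajectories that lie in $\mathcal Z$. A set $S$ is *controlled invariant within $\mathcal Z$* if each of its points starts a trajectory that lies in $\mathcal Z$ and whose state stays in $S$.

For a safe region $\mathcal C\subseteq\mathbb R^n$ we put $\Omega(\mathcal C)=\Omega(\mathcal C\times\mathbb R^m)$. This is the unconstrained-input setting of [1].

**Definition 2.** Let $Db(x;v)=\liminf_{s\downarrow0}(b(x+sv)-b(x))/s$. A locally Lipschitz function $b$ is a *nonsmooth CBF* if, for some class-K function $\alpha$, every $x$ with $b(x)\ge0$ admits a $u$ with $Db(x;Fx+Gu)\ge-\alpha(b(x))$.

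**Problem 1.** Given $\mathcal Z\subseteq\mathbb B$ and $\varepsilon>0$, find a set $S\supseteq\Omega(\mathcal Z)$ that is controlled invariant within $\mathcal Z^\varepsilon$ and whose complexity is bounded independently of $F$, $G$ and $\mathcal Z$.

Any solution satisfies $\Omega(\mathcal Z)\subseteq S\subseteq\Omega(\mathcal Z^\varepsilon)$. Other bounded constraint sets reduce to this case by scaling.

### B. Reduction to a Cascade

We first find an invariant ellipsoid that is comparable to the kernel of the unit ball.

**Lemma 1.** Suppose that $\Omega(\mathbb B)$ spans $\mathbb R^n$, where $\mathbb B\subset\mathbb R^{n+m}$. Then there are $Q\succ0$ and $K$ such that
$$(F+GK)Q+Q(F+GK)^T\preceq0,$$
the ellipsoid $\mathcal E=\{x:x^TQ^{-1}x\le1\}$ contains $\Omega(\mathbb B)$, and $|(x,Kx)|\le2n(2n+1)$ on $\mathcal E$.

*Proof.* Put $z=(x,u)$, $J=[I\ \ 0]$, $H=[F\ \ G]$ and $k=2n+1$. We claim that each $x_0\in\Omega(\mathbb B)$ admits a matrix $M\succeq0$ with
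$$\operatorname{tr}M\le k^2,\qquad JMJ^T\succeq x_0x_0^T,\qquad HMJ^T+JMH^T\preceq0. \tag{3}$$

Suppose not. The set $\{M\succeq0:\operatorname{tr}M\le k^2\}$ is compact and convex. By strict separation there are $W,Y\succeq0$ such that, on this set,
$$\max_M\ \operatorname{tr}\big(WJMJ^T-Y(HMJ^T+JMH^T)\big)<x_0^TWx_0 .$$
The maximum is nonnegative. Scale $(W,Y)$ so that $k^2$ lies strictly between the two sides. Taking $M$ of rank one gives
$$x_0^TWx_0>k^2,\qquad x^TWx\le|z|^2+2x^TYHz\quad\text{for all }z. \tag{4}$$

The last expression is a nonnegative quadratic form, so it equals $|Ez|^2$ for some matrix $E$. With $p=Y^{1/2}x$, $p'=Y^{1/2}Hz$ and $e=Ez$, we have
$$|p+p'|^2+2|z|^2=|p-p'|^2+2|e|^2 .$$
Thus $(p+p',\sqrt2z)\mapsto(p-p',\sqrt2e)$ is a linear isometry on a subspace. Extend it by zero on the orthogonal complement, and let $O$ be the upper left $n\times n$ block of the resulting contraction. A vector $(y,0)$ whose norm is preserved must lie in the subspace, where $z=0$ forces $y=0$. Hence $\|O\|<1$.

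Since $I+O$ is invertible, the graph of the extended map can be written, with $(p,z)$ free, as
$$-p'=A_1p+B_1z,\qquad e=C_1p+D_1z .$$
Here $A_1=-(I-O)(I+O)^{-1}$ is Hurwitz. Contractivity says that
$$2p^T(A_1p+B_1z)+|C_1p+D_1z|^2\le|z|^2\quad\text{for all }p,z.$$
The choices $p=0$, $z=0$ and $z=B_1^Tp$ give
$$\|D_1\|\le1,\qquad A_1+A_1^T+C_1^TC_1\preceq0,\qquad A_1+A_1^T+B_1B_1^T\preceq0 .$$
So the squared Frobenius norms of $C_1e^{A_1s}$ and $e^{A_1s}B_1$ each have integral at most $n$ over $s\ge0$. By Cauchy–Schwarz,
$$\int_0^\infty\|C_1e^{A_1s}B_1\|\,ds=2\int_0^\infty\|C_1e^{A_1s}\,e^{A_1s}B_1\|\,ds\le2n .$$

Along a trajectory from $x_0$ that lies in $\mathbb B$, the vector $p$ is bounded and $\dot p=p'$. Therefore $p(0)=\int_0^\infty e^{A_1s}B_1z(s)\,ds$, and so $|e(0)|\le2n+1$. This contradicts (4) and proves the claim.

Choose $x_1,\dots,x_n\in\Omega(\mathbb B)$ whose absolute determinant is at least half of its supremum. By Cramer's rule, each $x\in\Omega(\mathbb B)$ has coordinates of modulus at most $2$ in this basis. Hence $xx^T\preceq4n\sum_ix_ix_i^T$.

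Let $M_i$ solve (3) for $x_i$. Put $M=4n\sum_iM_i$, $Q=JMJ^T$ and $K=[0\ \ I]MJ^TQ^{-1}$. Then $\Omega(\mathbb B)\subseteq\mathcal E$, and $HMJ^T=(F+GK)Q$ gives the matrix inequality. A Schur complement shows that $\binom IKQ\binom IK^T\preceq M$. So $|(x,Kx)|^2\le\operatorname{tr}M\le4n^2k^2$ on $\mathcal E$. ∎

A further bounded feedback makes each mode decay at a rate that dominates everything acting on it.

**Lemma 2.** Let $A\in\mathbb R^{n\times n}$ satisfy $A+A^T\preceq0$, and let $B\in\mathbb R^{n\times m}$. There are a real matrix $K'$ with $\|K'\|\le n$ and a unitary matrix $U$ such that $U^*(A+BK')U$ is upper triangular, with diagonal entries $-\lambda_i+\mathrm i\omega_i$ and $\lambda_i\ge0$. Moreover, each off-diagonal entry in its row $i$, and row $i$ of $U^*B$, has norm at most $3n^2\lambda_i$.

*Proof.* We use induction on $n$, the case $n=0$ being empty. Let $K_0=-B^T/\|B\|$, or $K_0=0$ if $B=0$. Put $A_0=A+BK_0$ and $\Sigma=-(A_0+A_0^T)\succeq0$. Let $-\lambda$ be the least real part of an eigenvalue of $A_0$. Then
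$$2\|B\|\le\|\Sigma\|\le\operatorname{tr}\Sigma\le2n\lambda .$$

Let $\mathcal W$ be a real invariant subspace, of dimension one or two, for such an eigenvalue and its conjugate. Let $\Pi$ be the orthogonal projection onto $\mathcal W^\perp$. The induction hypothesis applies to the compression of $A_0$ to $\mathcal W^\perp$ and to $\Pi B$. It gives a feedback $K_1$ and a unitary basis. Put $K'=K_0+K_1\Pi$, and place a complex Schur basis of $A_0|_{\mathcal W}$ before that basis.

The resulting matrix is triangular, and the rows belonging to $\mathcal W^\perp$ are those given by induction. In a row belonging to $\mathcal W$, each entry of $A_0$ to the right of the diagonal equals the corresponding entry of $-\Sigma$, because the transposed entry vanishes. The term $BK_1\Pi$ changes only the columns of $\mathcal W^\perp$, and by at most $n^2\lambda$. The bounds follow. ∎

**Proposition 1.** Suppose that $\Omega(\mathbb B)$ spans $\mathbb R^n$, and let $\kappa=8n^2$. There are an injective linear map $x\mapsto\xi\in\mathbb C^n$ and a real feedback transformation $w=u-\bar Kx$ under which (2) becomes
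$$\dot\xi_i=(-\lambda_i+\mathrm i\omega_i)\xi_i+\lambda_iv_i(\xi,w),\qquad i=1,\dots,n. \tag{5}$$
Here $\lambda_i\ge0$, each $v_i$ is linear, and
$$|v_i(\xi,w)|\le\kappa\Big(\sum_{j>i}|\xi_j|+|w|\Big),\qquad|(x,u)|\le\kappa(|\xi|+|w|). \tag{6}$$
Trajectories that lie in $\mathbb B$ satisfy $|\xi|\le1$ and $|w|\le\kappa$.

*Proof.* Apply Lemma 2 to $A=Q^{-1/2}(F+GK)Q^{1/2}$ and $B=Q^{-1/2}G$. Put $\xi=U^*Q^{-1/2}x$ and $\bar K=K+K'Q^{-1/2}$, and take $v_i=0$ when $\lambda_i=0$. A trajectory in $\mathbb B$ stays in $\Omega(\mathbb B)\subseteq\mathcal E$. All the bounds now follow from the two lemmas and from $2n(2n+1)+n+1\le\kappa$. ∎

The only quantities in (5) that remain unbounded are the rates $\lambda_i$ and $\omega_i$.

## V. Invariant Set and Barrier Function Construction

In rotating coordinates, (5) consists of first-order lags and uniformly turning phases. We first construct invariant sets for a model of this form with finitely many input values, and then return to the plant.

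### A. Lags, Clocks and Time Scales

Fix $R>0$, a finite alphabet $\mathcal A$, and vectors $g^a\in\mathbb C^n$ with $|g_i^a|\le R$ for $a\in\mathcal A$. The model has state $X=(\zeta,\theta)\in\mathbb C^n\times\mathbb T^n$ and dynamics
$$\dot\zeta_i=\lambda_i\big(g_i^{a(t)}-\zeta_i\big),\qquad\dot\theta_i=\sigma_i . \tag{7}$$
We call the $\zeta_i$ *lags*, the $\theta_i$ *clocks*, and the measurable input $a(\cdot)$ a *word*. Distances are maxima over coordinates, with arc length on the clocks. For the purpose of complexity, $\theta_i$ is identified with $e^{\mathrm i\theta_i}$.

A *run* is a word together with a solution of (7). A *reference run* is a run with $|\zeta_i|\le R$ throughout. A pair $(a,X)$ is *$\gamma$-close* to a reference run $\pi=(a(\cdot),X(\cdot))$ if, for some time $t$, we have $a=a(t)$ and $X\in B(X(t),\gamma)$. A run is $\gamma$-close to $\pi$ if each of its pairs is. The matching times $t$ need not be in order.

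**Definition 3.** A sequence of rate vectors $(\lambda^\nu,\sigma^\nu)$, $\nu=1,2,\dots$, is *layered* if the variables can be divided, independently of $\nu$, into static variables with rate zero and levels $1,\dots,r$ with scales $s_j^\nu>0$, such that:

1. $s_{j+1}^\nu/s_j^\nu\to0$;
2. for each lag in level $j$, the ratio $\lambda_i^\nu/s_j^\nu$ has a finite positive limit;
3. the vector of clock speeds in level $j$, divided by $s_j^\nu$, tends to a vector with rationally independent entries.

**Lemma 3.** For every sequence $(\lambda^\nu,\omega^\nu)\in[0,\infty)^n\times\mathbb R^n$ there is a matrix $\Gamma\in GL_n(\mathbb Z)$ such that a subsequence of $(\lambda^\nu,\Gamma\omega^\nu)$ is layered.

*Proof.* If $\omega^\nu=0$ along a subsequence, all clocks are static. Otherwise pass to a subsequence with $\omega^\nu/|\omega^\nu|\to\alpha$. The lattice $\{k\in\mathbb Z^n:k^T\alpha=0\}$ is a proper direct summand of $\mathbb Z^n$. Extend a basis of it to a basis of $\mathbb Z^n$.

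The speeds $k^T\omega^\nu$ of the added basis vectors, divided by $|\omega^\nu|$, have rationally independent limits. The other speeds are $o(|\omega^\nu|)$, and we repeat the argument on them. This yields $\Gamma$ and groups of clocks with mutually separated scales.

Pass to a further subsequence on which each $\lambda_i^\nu$ is always zero or always positive, and all ratios of positive rates and group scales converge in $[0,\infty]$. Put two of these in the same level when their ratio has a finite positive limit. Each level contains at most one group of clocks, so Definition 3 holds. ∎

### B. Induction over the Time Scales

Fix a layered sequence. In this subsection, "bounded" means bounded independently of $\nu$ and of the reference run.

Let $\mathcal X_j$ be the state space of levels $1,\dots,j$, so that $\mathcal X_0$ is a point. To record the effect of a word on slower variables, we add *counters* $c\in\mathbb R^{\mathcal A}$. The counter $c_a$ grows at unit rate while the letter $a$ is applied and is constant otherwise. Counters carry the $\ell^1$ norm. For a finite run $\pi$, let $c(\pi)$ be the vector of times spent on each letter.

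**Definition 4.** Let $\pi$ be a reference run in $\mathcal X_j$, and let $P,P'\subseteq\mathcal X_j\times\mathbb R^{\mathcal A}$. A *$\gamma$-corridor from $P$ to $P'$* is a semialgebraic set $S\supseteq P$ such that each point of $S$ can be steered to $P'$ in finite time by a run that stays in $S$, switches finitely often, and is $\gamma$-close to $\pi$.

The union of a corridor from $P$ to $P'$ and one from $P'$ to $P''$ is a corridor from $P$ to $P''$. Also, for a semialgebraic set $W$ of counter values, $S+W$ is a corridor from $P+W$ to $P'+W$. So corridors can be chained, and their counter increments add. By Theorem 1, chaining boundedly many corridors of bounded complexity gives bounded complexity.

The next proposition is the core of the paper. It says that a run of any length can be imitated, with shrinking error, inside a set of bounded complexity.

**Proposition 2.** Let $0\le j\le r$, $\gamma>0$ and $0<\beta\le\min(\gamma,1/2)$. There are $L_0$ and $N$ such that the following holds for all large $\nu$. Every reference run $\pi$ in $\mathcal X_j$ on an interval $[0,L]$ with $L\ge L_0/s_j^\nu$ has a $5^j\gamma$-corridor of complexity at most $N$ from
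$$B(X(0),\gamma)\times\{0\}\qquad\text{to}\qquad B(X(L),\beta)\times B(c(\pi),\beta L). \tag{8}$$
For $j=0$ there is no restriction on $L$.

*Proof.* For $j=0$, take the set $\{0\le c\le c(\pi)\}$ and apply each letter for its remaining time.

Let $j\ge1$ and assume the statement for $j-1$. Rescale time so that $s_j^\nu=1$. Write $X=(Y,V)$, where $Y\in\mathcal X_{j-1}$ and $V=(\zeta,\theta)$ now denotes the variables of level $j$. For some $\Lambda\ge1$ and all large $\nu$, the rates in level $j$ have modulus at most $\Lambda$, and its lags have rates at least $1/\Lambda$. With clocks written as complex numbers, $\dot V=f^a(V)$, where $f^a$ is affine and $\Lambda$-Lipschitz.

For a run $\pi$ of length $L$, let $\Phi_\pi$ send an initial value of $V$ to its final value under the word of $\pi$. This map rotates each clock and contracts each lag by a factor at most $e^{-L/\Lambda}$. A *box* is a product of closed discs and arcs. Neighborhoods of boxes, and their images under $\Phi_\pi$, are boxes. All corridors built below are $5^j\gamma$-corridors.

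*Step 1: tracking for a bounded time.* Fix $L_{\max}\ge1$ and $0<\eta\le\gamma$. Let $\pi$ have length $L\in[1,L_{\max}]$, and let $P\subseteq B(V(0),3\gamma)$ be a box. We construct a corridor of bounded complexity from
$$B(Y(0),3\gamma)\times P\times\{0\}\qquad\text{to}\qquad B(Y(L),\eta)\times\Phi_\pi(P)^\eta\times B(c(\pi),\eta). \tag{9}$$

Cut $\pi$ into $k$ pieces $\pi_1,\dots,\pi_k$ of length $\tau=L/k$. The large constant $k$ and a small constant $\beta'$ are chosen below. For large $\nu$, the induction hypothesis with parameters $(3\gamma,\beta')$ applies to each piece, because either $j=1$ or $s^\nu_{j-1}\to\infty$. It gives a corridor $S_i$ in the variables $(Y,c)$. Counters only increase, so we may intersect $S_i$ with $\{c\ge0\}$, and then $|c|\le2\tau$ on $S_i$.

Let $H>0$ bound $|f^a|$ within distance $4\gamma$ of the reference states, in the maximum norm. Put
$$\eta'=2H(\beta'+9\Lambda\tau)\tau,\qquad P_1=P,\qquad P_{i+1}=\Phi_{\pi_i}(P_i)^{\eta'} .$$
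Choose $k$ and $\beta'$ so that $6\Lambda\tau<1$, $8H\tau\le\gamma$, $k\eta'\le\eta$ and $\beta'L_{\max}\le\eta$. Then $P_i$ lies within $4\gamma$ of the reference value of $V$ at the start of $\pi_i$, and $P_{k+1}\subseteq\Phi_\pi(P)^\eta$.

Let $\hat S_i$ be the set of $(Y,V,c)$ such that $(Y,c)\in S_i$ and, for some $V_0\in P_i$,
$$|E|\le3\Lambda H\tau|c|,\qquad\text{where } E=V-V_0-\sum_ac_af^a(V_0). \tag{10}$$
This set has bounded complexity, and $|E|<H\tau$ on it. As long as $|E|\le H\tau$ and $|c|\le2\tau$, we have $|V-V_0|\le3H\tau$. Hence $|\dot E|=|f^a(V)-f^a(V_0)|\le3\Lambda H\tau$. Since $|c|$ grows at unit rate, the word supplied by $S_i$ preserves (10).

At the end of that word, $|c-c(\pi_i)|\le\beta'\tau$. The point $\Phi_{\pi_i}(V_0)$ also satisfies (10), with $c=c(\pi_i)$. Therefore
$$|V-\Phi_{\pi_i}(V_0)|\le H\beta'\tau+9\Lambda H\tau^2 .$$
Arc length is at most twice chord length, so $V\in P_{i+1}$.

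Finally, each pair $(a,Y)$ on the way is $3\cdot5^{j-1}\gamma$-close to $\pi_i$ at some time $t$. The distance from $V$ to the reference value $V(t)$ at that time is at most $4\gamma+8H\tau\le5\gamma$. So $\hat S_i$ is a $5^j\gamma$-corridor. Chaining the $\hat S_i$ gives (9).

*Step 2: resetting the clocks.* Call the difference between a state and the reference state that it follows its *offset*. Tracking does not shrink clock offsets, since no input acts on a clock. We shrink them by skipping or repeating parts of the reference run.

We claim that for each $\beta\in(0,\gamma]$ there are $L_2,L_3$ such that every reference run of length $L_2$ has a corridor of bounded complexity from
$$B(X(0),\gamma)\times\{0\}\qquad\text{to}\qquad B(X(L_2),\beta)\times B(0,L_3). \tag{11}$$

Divide the possible reference values of $(Y,\zeta)$ into $q$ cells of diameter at most $\gamma$. Choose an integer $p\ge4q\gamma/\beta$ and put $\eta=\beta/(8p)$. Choose $T\ge1$ with $3\gamma e^{-T/\Lambda}\le\beta/2$. By Kronecker's theorem and Definition 3, there is an $\ell$ such that, for large $\nu$, the values of $\theta$ on any interval of length $\ell$ are $\eta$-dense in the torus of level $j$. Let $L_2=p(\ell+2T)$, and cut the run into $p$ stages of length $\ell+2T$.

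Cover the initial clock offsets by boundedly many balls of radius $\beta/4$. It suffices to treat one ball, whose center is a real vector $e$ with $|e|_\infty\le\gamma$. We maintain the following after $k$ stages:

- the offsets of $Y$ and $\zeta$ are at most $\gamma$, and at most $\beta$ if $k\ge1$;
- the clock offset is within $\beta/4+4k\eta$ of $n_ke/p$, where $n_k\in\{0,\dots,p\}$ depends only on $e$ and $\pi$.

Initially $n_0=p$. If $n_k<q$, track the next stage by Step 1 and put $n_{k+1}=n_k$.

Suppose that $n_k\ge q$. In the middle interval of length $\ell$ of the next stage, choose times $t_0,\dots,t_q$ with $\theta(t_i)$ within $\eta$ of $ie/p$. For some $i<i'$, the reference values of $(Y,\zeta)$ at $t_i$ and $t_{i'}$ share a cell. Use Step 1 to track the reference from the start of the stage to $t_i$. Then use it again to track the reference from $t_{i'}$ to the end of the stage. The time $t_{i'}$ may be earlier or later than $t_i$.

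Changing the reference time from $t_i$ to $t_{i'}$ subtracts $(i'-i)e/p$ from the clock offset, up to an error $2\eta$. It adds at most $\gamma$ to the other offsets. All offsets are then at most $3\gamma$, so the second use of Step 1 is valid. That segment has length at least $T$. It therefore leaves an offset of at most $\eta$ in $Y$, and at most $3\gamma e^{-T/\Lambda}+\eta\le\beta$ in $\zeta$. The two uses of Step 1 add $2\eta$ to the clock error. So both properties hold with $n_{k+1}=n_k-(i'-i)$.

After $p$ stages, $n_p<q$. The clock offset is then at most $q\gamma/p+\beta/4+4p\eta\le\beta$. The total counter increment is bounded, which proves (11).

*Step 3: runs of moderate length.* For each $\beta\in(0,\gamma]$ there is an $L_1$ such that (8) holds, with bounded complexity, whenever $L\in[L_1,2L_1]$. To see this, apply Step 2 with $\beta/2$ to the beginning of the run, and Step 1 with $\eta=\beta/2$ to the rest. The final offset is at most $\beta$. The counter error is at most $L_2+L_3+\beta$, which is at most $\beta L$ if $L_1$ is large.

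*Step 4: runs of arbitrary length.* Use Step 3 with $\beta_1=\beta/3$ in place of $\beta$, and cut $\pi$ into blocks of a common length $\tau\in[L_1,2L_1]$. Divide the possible reference states into boundedly many cells of diameter at most $\beta_1$. Do the same for the simplex of frequency vectors $c/\tau$. For each state cell $v$, let $B_v$ be a ball of radius $2\beta_1$ centered at a point of $v$.

The *type* of a block consists of its initial cell $v$, its final cell $v'$ and its frequency cell. Choose one representative block of each type that occurs. Step 3 gives it a corridor from $B_v$ to $B_{v'}$, whose counter increment is within $\beta_1\tau$ of the representative's. For the first block we use its own corridor, which starts from all of $B(X(0),\gamma)$.

The remaining blocks form a walk in a directed multigraph of bounded size, with cells as vertices and types as edges. Cut this walk at the first visit to each vertex. From each resulting segment, delete simple cycles until none is left. What remains has bounded length and visits the same vertices. Now reinsert the deleted cycles, placing all copies of the same cycle consecutively. The new walk has the same endpoints and the same edge counts. It consists of boundedly many single edges and boundedly many powers $o^k$ of simple cycles, with $k\ge1$ arbitrary.

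Consider a cycle $o$ with $|o|$ edges, based at $v$. Chaining its edges gives a corridor $S_o$ from $B_v\times\{0\}$ to $B_v\times B(c_o,\rho)$. Here $c_o$ is the total counter vector of its representatives and $\rho=\beta_1\tau|o|$. Let
$$W=\bigcup_{0\le s\le k-1}B(sc_o,s\rho),$$
where $s$ ranges over the real numbers. The complexity of $S_o+W$ is bounded independently of $k$.

A point of $S_o+B(sc_o,s\rho)$ can be steered within that set to $B_v\times B((s+1)c_o,(s+1)\rho)$. Repeat this until the parameter lies in $(k-1,k]$. It follows that $S_o+W$ is a corridor from $B_v\times\{0\}$ to $B_v\times B(kc_o,\,k\rho+\tau|o|)$.

Chain the corridors of all these edges and powers. The last ball $B_v$ lies in $B(X(L),\beta)$. The counter error has three parts: at most $\beta_1L$ from the corridors, at most $\beta_1L$ from replacing blocks by representatives, and a bounded amount from the powers. It is at most $\beta L$ once $L_0$ is large. ∎

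**Proposition 3.** For each $\delta>0$ there is an $N$ such that the following holds for all large $\nu$. Every reference run $\pi$ of (7) on $[0,\infty)$ admits a set $S^*\ni X(0)$ of complexity at most $N$, each point of which starts an infinite run that stays in $S^*$ and is $\delta$-close to $\pi$.

*Proof.* Fix the static variables at their initial values. If $r=0$, take $S^*=\{X(0)\}$ and a constant letter from $\pi$.

Otherwise apply Proposition 2 with $j=r$, $\gamma=\min(5^{-r}\delta,1)$ and $\beta=\gamma/2$. Cut $\pi$ into blocks of length $L=L_0/s_r^\nu$. Divide the reference states into boundedly many cells of diameter at most $\beta$. For each cell in which a block starts, choose one such block. Let $S^*$ be the union of their corridors, with the counters projected out.

Each corridor ends within $\beta$ of the start of some block, and hence in the initial ball of a chosen corridor. A full traversal takes time at least $L/2$, so successive traversals form an infinite run. ∎

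### C. Bounded State and Input Constraints

We can now solve Problem 1.

**Theorem 3.** For all $n,m$ and $\varepsilon>0$ there is an $N$ with the following property. For every plant (2) and every set $\mathcal Z\subseteq\mathbb B\subset\mathbb R^{n+m}$, there is a set $S\supseteq\Omega(\mathcal Z)$ of complexity at most $N$ that is controlled invariant within $\mathcal Z^\varepsilon$.

*Proof.* The span $\mathcal V$ of $\Omega(\mathbb B)$ is the space of initial states of trajectories with bounded state and input. It contains every state that can be steered into it by a bounded input. Hence it contains $e^{-Ft}\mathcal V$ and $\int_0^te^{-Fs}Gu\,ds$ for all $t\ge0$ and $u\in\mathbb R^m$. Differentiating shows that $\mathcal V$ is $F$-invariant and contains the range of $G$. If $\mathcal V=\{0\}$, take $S=\Omega(\mathcal Z)$. Otherwise restrict the plant to $\mathcal V$. We may thus assume that Proposition 1 applies.

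Put $\rho_i=\varepsilon(4\kappa)^{-i}$ for $i=1,\dots,n$. Then
$$\kappa\sum_{j>i}\rho_j\le\rho_i/3,\qquad\kappa\sum_j\rho_j\le\varepsilon/3 . \tag{12}$$
In the coordinates $\xi$, the kernel lies in the unit ball. It is covered by balls of radius $\rho_n$ centered in the kernel, and their number depends only on $n$ and $\varepsilon$. Unions preserve controlled invariance. So it suffices to enclose each such ball in a set of uniformly bounded complexity that is controlled invariant within $\mathcal Z^\varepsilon$.

Suppose this is impossible. Then for each $\nu$ there are a plant, a set $\mathcal Z$, and a trajectory $(\bar\xi(t),\bar w(t))$ in $\mathcal Z$, such that the ball around $\bar\xi(0)$ has no such enclosure of complexity at most $\nu$. By Lemma 3 we may assume that $(\lambda^\nu,\Gamma\omega^\nu)$ is layered. We suppress $\nu$ from now on.

Let $\sigma=\Gamma\omega$ and $\bar\theta(t)=\sigma t$. The characters $\chi_i(\theta)=\exp(\mathrm i(\Gamma^{-1}\theta)_i)$ are monomials in the $e^{\pm\mathrm i\theta_j}$ that do not depend on $\nu$. They satisfy $\chi_i(\bar\theta(t))=e^{\mathrm i\omega_it}$. Put
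$$g_i(t)=e^{-\mathrm i\omega_it}\,v_i(\bar\xi(t),\bar w(t)),\qquad R=\kappa(n+\kappa).$$

Let $\mathcal A$ be a finite $\delta$-net of $\{(g,w):|g_i|\le R,\ |w|\le\kappa\}$, with elements $(g^a,w^a)$. Let $a(t)$ be a measurably chosen net point within $\delta$ of $(g(t),\bar w(t))$. Let $\pi$ be the run of (7) with this word and initial state $(\bar\xi(0),0)$. It is a reference run. The function $e^{-\mathrm i\omega_it}\bar\xi_i(t)$ solves the lag equation driven by $g_i(t)$, so the $i$th lag of $\pi$ stays within $\delta$ of it.

Take $S^*$ from Proposition 3, and define
$$S=\big\{x:\ \exists(\zeta,\theta)\in S^*\text{ with }|\xi_i(x)-\chi_i(\theta)\zeta_i|\le\rho_i\text{ for all }i\big\}.$$
This set contains the required ball, and its complexity is bounded as $\nu\to\infty$.

Given $x\in S$, follow the run in $S^*$ from a corresponding point $(\zeta,\theta)$. Drive the plant with $w=w^a$, where $a$ is the current letter. The errors $e_i=\xi_i-\chi_i(\theta)\zeta_i$ satisfy
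$$\dot e_i=(-\lambda_i+\mathrm i\omega_i)e_i+\lambda_id_i,\qquad d_i=v_i(\xi,w^a)-\chi_i(\theta)g_i^a .$$
The run is $\delta$-close to $\pi$. So at each instant there is a time $t$ for which
$$\chi_i(\theta)\zeta_i-\bar\xi_i(t),\qquad\chi_i(\theta)g_i^a-v_i(\bar\xi(t),\bar w(t)),\qquad w^a-\bar w(t)$$
are all $O(\delta)$, with constants depending only on $n$ and $\Gamma$. By (6),
$$|d_i|\le\kappa\sum_{j>i}|e_j|+O(\delta).$$

Choose $\delta$ small, independently of $\nu$. Backward induction on $i$, using (12), shows that $|d_i|\le\rho_i$ and $|e_i|\le\rho_i$ for all time. Thus the state stays in $S$. By (6) and (12), the pair $(x,u)$ is within $\varepsilon/3+O(\delta)\le\varepsilon$ of the given trajectory at time $t$, so it lies in $\mathcal Z^\varepsilon$. For large $\nu$ this contradicts the choice of the sequence. ∎

Since $\mathcal Z$ is arbitrary, it can also encode matched nonlinearities. For $\dot x=Fx+G(\phi(x)+\psi(x)u)$ with $x\in\mathcal C$ and $u\in\mathcal U$, let $\mathcal Z$ be the set of pairs $(x,\phi(x)+\psi(x)u)$. Suppose that $\mathcal C,\mathcal U$ are compact, $\phi,\psi$ are continuous and $\psi$ is invertible. Then a small relaxation of $\mathcal Z$ amounts to a small relaxation of $\mathcal C$ and $\mathcal U$.

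### D. Unconstrained Inputs and Barrier Functions

We return to the setting of [1]. Unbounded inputs can be removed at an arbitrarily small cost in the safe region.

**Lemma 4.** For every plant, bounded set $\mathcal C$ and $\varepsilon>0$, there is an $R$ with $\Omega(\mathcal C)\subseteq\Omega(\mathcal C^\varepsilon\times R\mathbb B)$.

*Proof.* The endpoint pairs $(x(0),x(1))$ of trajectories form a finite-dimensional space. Bounded inputs are dense in $L^1$, so they realize all of these pairs. By choosing a basis, we find a constant $k$ such that any pair of norm $\eta$ is realized with $|x|,|u|\le k\eta$ on $[0,1]$.

The pairs realized inside $\mathcal C$ form a bounded set. Choose a finite $\eta$-net of it. For each net point, choose a trajectory with bounded input that is uniformly $\eta$-close to a realization inside $\mathcal C$. Every pair realized inside $\mathcal C$ is within $3\eta$ of the endpoint pair of one of these finitely many trajectories. After adding a correction, it is realized exactly inside $\mathcal C^{\eta+3k\eta}$, with a common input bound. Take $\eta$ small and make this replacement on every interval $[j,j+1]$. ∎

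**Theorem 4.** For all $n,m$ and $\varepsilon\in(0,1]$ there is an $N$ such that the following holds for every plant (2) and every $\mathcal C\subseteq\mathbb B\subset\mathbb R^n$.

1. There is a compact set $S$ of complexity at most $N$ that satisfies (1) for some $R$, with $\Omega(\mathcal C)\subseteq S\subseteq\mathcal C^{\varepsilon/2}$.
2. If $(F,G)$ is stabilizable, there are a nonsmooth CBF $b$ and a feedback $\mu$, both of complexity at most $N$, with
$$\Omega(\mathcal C)\subseteq\{b\ge0\}\subseteq\mathcal C^\varepsilon .$$
Sampling and holding $\mu$ renders $\{b\ge0\}$ positively invariant for every sufficiently small sampling period. The admissible periods depend on the plant.

*Proof.* Apply Lemma 4 with $\varepsilon/4$, and rescale the input so that its bound is $1$. The set $\mathcal C^{\varepsilon/4}\times\mathbb B$ lies in the ball of radius $2$. After scaling, Theorem 3 gives a set of bounded complexity between $\Omega(\mathcal C)$ and $\mathcal C^{\varepsilon/2}$ that is controlled invariant with uniformly bounded inputs. By weak compactness of the inputs, its closure $S$ has the same properties. Theorem 2 gives (1).

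For the second part, take $b=-1$ and $\mu=0$ if $S$ is empty. Otherwise choose $K$, $c>0$ and $P\succeq4\varepsilon^{-2}I$ with
$$(F+GK)^TP+P(F+GK)\preceq-cP .$$
Write $\|z\|_P^2=z^TPz$ and define
$$b(x)=1-\min_{y\in S}\|x-y\|_P^2 .$$
Then $S\subseteq\{b\ge0\}\subseteq\mathcal C^\varepsilon$.

Let $y$ be the lexicographically first minimizer. Let $u_y$ be the lexicographically first minimizer of $(x-y)^TPGu$ over $|u|\le R$. Put $\mu(x)=u_y+K(x-y)$. By Theorem 1, both $b$ and $\mu$ have bounded complexity.

Since $y$ is a nearest point, $(x-y)^TPv\le0$ for all $v\in T_S(y)$. So (1) gives $(x-y)^TP(Fy+Gu_y)\le0$, and hence
$$2(x-y)^TP(Fx+G\mu(x))\le-c\|x-y\|_P^2 .$$
It follows that $Db(x;Fx+G\mu(x))\ge c(1-b(x))\ge0$.

If $b(x)\ge0$ and $\mu(x)$ is held for a time $s\le1$, then
$$\|x(s)-y\|_P^2\le(1-cs)\|x-y\|_P^2+c's^2,$$
with $c'>0$ independent of $x$. The right side is at most $1$ for $s\le\min(1/c,c/c')$. ∎

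Because the bound is uniform, all plants can be treated by one formula.

**Theorem 5.** Fix $n$, $m$, $\varepsilon\in(0,1]$ and $\mathcal C\subseteq\mathbb B$. The sets $S=S_{F,G}$ in Theorem 4 can be chosen so that $\{(F,G,x):x\in S_{F,G}\}$ is semialgebraic. On stabilizable plants, $b$ and $\mu$ can be chosen as semialgebraic functions of $(F,G,x)$.

*Proof.* Choose a finite union of closed balls $\mathcal C_1$ with $\mathcal C^{\varepsilon/8}\subseteq\mathcal C_1\subseteq\mathcal C^{\varepsilon/4}$. Call a set *certified* if it is compact, has complexity at most $N$, and satisfies (1) for some $R$. By Theorem 4 and scaling, we may fix $N$, depending only on $n,m,\varepsilon$, so that every plant has certified sets $S'$ and $S''$ with
$$\Omega(\mathcal C)\subseteq S'\subseteq\mathcal C_1,\qquad\Omega(\mathcal C_1)\subseteq S''\subseteq\mathcal C_1^{\varepsilon/4}.$$

Sets of complexity at most $N$ are parametrized by finitely many Boolean patterns and real coefficients. Being certified is a first-order condition on these parameters and on $(F,G)$. Let $U_{F,G}$ be the union of all certified subsets of $\mathcal C_1$. It depends semialgebraically on the plant, and
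$$\Omega(\mathcal C)\subseteq U_{F,G}\subseteq\Omega(\mathcal C_1).$$

Thus each plant has a certified set $S$ with $U_{F,G}\subseteq S\subseteq\mathcal C_1^{\varepsilon/4}$, and this condition is again first-order. By Theorem 1, the parameters of $S$ and the bound $R$ can be selected semialgebraically. So can $K$, $P$ and $c$ when the plant is stabilizable. The definitions of $b$ and $\mu$ are first-order in these data. ∎

For a fixed region and tolerance, a fixed number of arithmetic operations and sign tests on $(F,G,x)$ therefore separates the states of $\Omega(\mathcal C)$ from those outside $\Omega(\mathcal C^\varepsilon)$.

One can also search for a certificate without knowing $N$. Given a plant and semialgebraic sets $X_0$ and $\mathcal C'$, all with rational data, test for $N=1,2,\dots$ whether a certified set lies between $X_0$ and $\mathcal C'$. Each test is decidable by quantifier elimination. Suppose that $X_0\subseteq\Omega(\mathcal C)$ for some $\mathcal C\subseteq\mathbb B$ with $\mathcal C^\varepsilon\subseteq\mathcal C'$. Then the search succeeds after a number of rounds bounded in terms of $n$, $m$ and $\varepsilon$ alone.

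## VI. Example: Lipschitz Feedback Admits No Such Bound

The feedback above may be discontinuous. To show that this is needed, let $z_1,z_2\in\mathbb C$, $y,w\in\mathbb R$ and $0<\eta\le1$, and consider
$$\dot z_1=2\pi\mathrm i\,z_1+\eta y,\qquad\dot z_2=2\pi\mathrm i\sqrt2\,z_2+\eta y,\qquad\dot y=u_1,\qquad\dot w=u_2 . \tag{13}$$
This six-dimensional plant is controllable, since its two oscillators have distinct nonzero frequencies. The safe region is $\mathcal C=\mathcal D\setminus\mathcal O$, where
$$\mathcal D=\{3\le|z_1|\le4,\ \ 3\le|z_2|\le4,\ \ |y|\le1,\ \ |w|\le1\},$$
$$\mathcal O=\{\operatorname{Re}z_1>1,\ \ |\operatorname{Im}z_1|<\tfrac1{20},\ \ |w-\operatorname{Re}z_2|<\tfrac14\}.$$
It is a convex body with three convex obstacles removed, and it does not depend on $\eta$. Once in each revolution of $z_1$, the state must pass on one side of $\mathcal O$.

**Theorem 6.** Let $\varepsilon=1/50$. There is a constant $c>0$ such that, for every $\eta\in(0,1]$:

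1. $\Omega(\mathcal C)$ contains every interior point of $\mathcal D$ with $\operatorname{Re}z_1<1$.
2. Every nonempty semialgebraic set $S\subseteq\mathcal C^\varepsilon$ that is positively invariant under a locally Lipschitz state feedback has complexity at least $c\,\eta^{-1/20}$. If $S=\{b\ge0\}$ for a polynomial $b$, then $\deg b\ge c\,\eta^{-1/10}$.

*Proof.* For the first part, bring $y$ to zero so quickly that the state stays in the indicated open set. From then on $|z_1|$ and $|z_2|$ are constant. The first two inequalities defining $\mathcal O$ hold during one interval in each revolution, of length at most $1/(20\pi)$. During that interval $\operatorname{Re}z_2$ changes by at most $8\sqrt2/20<0.6$. Before it begins, move $w$ to $-1$ if $\operatorname{Re}z_2$ will be nonnegative on entry, and to $1$ otherwise. Then $|w-\operatorname{Re}z_2|>0.4$ throughout the interval.

For the second part, measure angles in turns. On $\mathcal C^\varepsilon$ we have $|z_i|>2.9$ and $|y|,|w|<1.1$. So the arguments of $z_1$ and $z_2$ advance at rates within $\eta/10$ of $1$ and $\sqrt2$. The closed loop therefore has a continuous return map $\Psi$ on the nonempty set
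$$S_0=S\cap\{\operatorname{Im}z_1=0,\ \operatorname{Re}z_1>0\}.$$
Each return advances $\arg z_2$ by an amount within $\eta$ of $\sqrt2$.

Let $S_0$ have $M$ connected components. The map $\Psi$ sends each component into a component. Hence $\Psi^{q_0}(D)\subseteq D$ for some component $D$ and some $1\le q_0\le M$.

Write $\|\cdot\|$ for the distance to the nearest integer. By Dirichlet's principle, some $q\in\{q_0,2q_0,3q_0\}$ has $\|q\sqrt2\|\le1/4$. Also $\|q\sqrt2\|\ge1/(4q)$, because $|2q^2-k^2|\ge1$ for every integer $k$.

Suppose that $q\eta\le1/(12q)$. Then each application of $\Psi^q$ moves $\arg z_2$ in one fixed direction, by between $1/(6q)$ and $1/3$ of a turn. An orbit in $D$ must enter both closed arcs of length $1/3$ centered at $0$ and at $1/2$. On these arcs, $\operatorname{Re}z_2>1.4$ and $\operatorname{Re}z_2<-1.4$ respectively.

So $w-\operatorname{Re}z_2$ takes both signs on the connected set $D$, and it vanishes at some point of $D$. The open ball of radius $1/20$ around that point lies in $\mathcal O$. This contradicts $S\subseteq\mathcal C^\varepsilon$.

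Thus $12q^2\eta>1$, which gives $M>(108\eta)^{-1/2}$. Apply Theorem 1 in the five-dimensional hyperplane $\operatorname{Im}z_1=0$. It gives $M=O(N^{10})$ for a set of complexity $N$, and $M=O((\deg b)^5)$ for a single polynomial. ∎

The alternating-descent method of [1, Theorem 7] returns polynomials $b$ for which $\frac{\partial b}{\partial x}Fx>0$ wherever $b=0$ and $\frac{\partial b}{\partial x}G=0$. If $\{b\ge0\}$ is compact, the feedback $u=k(\frac{\partial b}{\partial x}G)^T$ renders it invariant for large $k$. Theorem 6 therefore applies. At any fixed degree, that method cannot certify even one state of (13) once $\eta$ is small. By Theorem 4, nonsmooth CBFs of a single size cover the whole kernel for every $\eta$.

## VII. Conclusions and Future Work

For linear plants and arbitrary bounded safe regions, relaxing the constraints by $\varepsilon$ allows the viability kernel to be covered by an exactly invariant semialgebraic set of plant-independent complexity. With unconstrained inputs, one formula gives such a set for all plants, and a nonsmooth CBF for all stabilizable plants. Lipschitz state feedback cannot achieve this.

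The proof gives no explicit value of $N$, and we make no claim that the construction is practical. Determining how $N$ grows with $n$ and $1/\varepsilon$ is the main question left open. Two others are whether the result holds with adversarial disturbances, and which unmatched nonlinearities it can accommodate.
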